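# From Equations to Undecidability: Closed-Form Solutions of Coupled Poisson Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic PDE solvers gain much from knowing in advance which operators occur in a solution, and it has been proposed to learn this from the problem data. We prove that no general rule exists, even for one fixed linear coercive system in the plane. The system consists of anisotropic Laplace equations with constant rational coefficients on a triangle, coupled only through constant Dirichlet–Neumann conditions. For boundary data $\cos(N\pi x)$, with $N$ in a geometric sequence, the solution is either a finite sum of products of exponentials and cosines or is nowhere differentially algebraic. It is undecidable which case occurs, and in the first case the size of the formula has no computable bound. Undecidability also holds for a scalar elliptic equation of high order, and for a Robin system with analytic algebraic coefficients on a smooth planar domain. In contrast, when all equations on the triangle have the same coefficients, a solution built from $+,-,\times,\exp,\sin,\cos$ involves at most 36 exponentials, which can be read off from the data.

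## 1. Introduction

A boundary value problem $Du=f$, $Bu=g$ is usually given by short formulas, and symbolic solvers look for a formula for $u$. The finite expression method (FEX) [2] searches over trees whose leaves are coordinates and real constants and whose nodes lie in
$$\{+,\ -,\ \times,\ (\cdot)^2,\ (\cdot)^3,\ (\cdot)^4,\ \exp,\ \sin,\ \cos\}.$$
We call such a tree an *FEX expression*. Its *size* is its number of nodes.

Bhatnagar, Liang, Patel and Yang [1] asked how the operators in $u$ are related to those in $f$ and $g$. They trained language models to predict these operators, proved an approximation theorem for the Poisson equation, and proposed a unified theory for broader classes of PDEs. Such a program raises a prior question: *for a fixed well-posed linear problem, can the symbolic form of the solution be computed from that of the data?*

We show that it cannot. Let $T=\{x>0,\ y>0,\ x+y<1\}$, with sides $\Gamma_1\subset\{y=0\}$, $\Gamma_2\subset\{x=0\}$ and $\Gamma_3$. Fix constant symmetric positive definite $2\times2$ *conductivities* $A_1,\dots,A_m$, subspaces $V_1,V_2,V_3\subset\mathbb R^m$, and a vector $\beta\in\mathbb R^m$. For $u=(u_1,\dots,u_m)$ consider
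$$
\nabla\cdot(A_i\nabla u_i)=0\ \text{ in }T,\qquad u-g\in V_s,\quad \partial_Au\in V_s^\perp\ \text{ on }\Gamma_s. \tag{1.1}
$$
Here $\partial_Au=(\nu\cdot A_i\nabla u_i)_i$ is the vector of outward fluxes, and
$$g=\cos(N\pi x)\,\beta\ \text{ on }\Gamma_1,\qquad g=0\ \text{ on }\Gamma_2\cup\Gamma_3 .$$
Thus on each side some linear combinations of the unknowns obey Dirichlet conditions and the complementary ones obey Neumann conditions.

A weak solution minimizes $\sum_i\int_TA_i\nabla u_i\cdot\nabla u_i$ over $H^1(T)^m$ subject to the Dirichlet conditions. If $V_1\cap V_2\cap V_3=\{0\}$, this energy is coercive by Poincaré's inequality. The integer $N$ is the only input that varies.

The paper makes three contributions.

1. **Universality of linear elliptic systems.** For every register machine there is a coercive system (1.1) whose solution has a closed form exactly when the machine halts on the input encoded by $N$ (Theorem 4.1). In the non-halting case, no library of functions satisfying algebraic differential equations can express the solution. We obtain the same equivalence for a scalar equation of order $2m$ (Corollary 4.2) and for a Robin system on a smooth, multiply connected domain (Theorem 4.3).

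2. **Limits of operator prediction.** For suitable fixed systems, closed-form solvability is undecidable and the size of the closed form has no computable bound. For another system a closed form always exists, yet circuits of subexponential size cannot predict appreciably better than chance whether one specified component needs $\exp$ (Theorem 5.1).

3. **A positive result for one conductivity.** If all the $A_i$ are equal, every FEX solution of (1.1) lies in an explicit space whose dimension does not depend on $N$ (Theorem 2.1).

### 1.1. Related work

The source [1] and Liu and Yang [3] prove that solutions of several PDEs have small *approximate* expressions. Our results concern exact expressions and do not conflict with theirs.

In one variable, Risch [4] reduced integration in finite terms to algebraic computations. Richardson [5] obtained undecidability by hiding an identity test in the input expression. Our inputs are single cosines, so there is no such test to hide.

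Adler [6] and Denef and Lipshitz [7] proved undecidability results for differential equations. Abramov and Petkovšek [8] and Paramonov [9] treated polynomial and rational solutions of linear PDEs; see [10] for a survey. These works deal with nonlinear equations or with linear equations having polynomial coefficients, and they impose no ellipticity or coercivity. Turing complete Euler flows [11] concern the trajectories of a field, not its formula. To our knowledge, closed-form solvability has not previously been shown undecidable for a coercive linear elliptic problem.

Several ingredients are borrowed.

- Encoding register machines [12] by multiplications that depend on congruences is due to Conway [13].
- Berg and Meinardus [14] expressed the Collatz map through functional equations with roots of unity. Grabowski [15] used projections coming from finite groups to embed machines in linear operators.
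- Rewriting a polygonal network as a system on one cell is a standard device; see [16] for elliptic problems on such networks.
- Lemma 3.3 combines the gap method of Lipshitz and Rubel [17] with the unit equation theorem [18].

The new step is to realize the nonlocal operations of a machine by local, symmetric, coercive boundary conditions.

## 2. Theoretical Insight for a Single Conductivity

We begin with the case in which the data do control the solution. It includes the scalar Laplace equation.

**Theorem 2.1.** *Suppose $A_1=\dots=A_m$ and $N\ge1$. There is a set of at most 36 complex linear forms $\lambda$ on $\mathbb R^2$, determined explicitly by $A_1$ and $N$, with the following property. Every weak solution of (1.1) whose components are FEX expressions has the form*
$$u=\text{(affine function)}+\operatorname{Re}\sum_\lambda v_\lambda e^{\lambda(x,y)},\qquad v_\lambda\in\mathbb C^m .$$

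*Proof.* After a linear change of variables, $A_1=I$ and $T$ is a triangle in the $z$-plane. FEX expressions are analytic on $\mathbb R^2$, so $u$ is harmonic on $\mathbb R^2$.

Let $\sigma_s$ be the reflection in the line through $\Gamma_s$. Let $C_s$ equal $1$ on $V_s$ and $-1$ on $V_s^\perp$, and put $T_su=C_s\,u\circ\sigma_s$. The harmonic function $h_s=u-T_su$ has value $(I-C_s)g$ and zero normal derivative on $\Gamma_s$. By uniqueness for the Cauchy problem,
$$h_2=h_3=0,\qquad h_1=\operatorname{Re}(ve^{\mu z}+v'e^{-\mu z}),$$
where $\mu\neq0$ is determined by $N$ and the side $\Gamma_1$. For any word,
$$u-T_{s_1}\cdots T_{s_k}u=\sum_{j=1}^kT_{s_1}\cdots T_{s_{j-1}}h_{s_j}. \tag{2.1}$$

The maps $\sigma_1\sigma_2$ and $\sigma_2\sigma_3$ are nontrivial rotations about different vertices. Their commutator, a word of length 8, is therefore a translation by some $\tau_1\ne0$. Conjugating it by the reflection in a side neither parallel nor perpendicular to $\tau_1$ gives a word of length 10. This word is a translation by a vector $\tau_2$ independent of $\tau_1$.

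For these two words, the right sides of (2.1) are real parts of combinations of at most 36 exponentials $e^{\lambda z}$, all with $\lambda\neq0$. Put
$$G=\prod_\lambda(\partial_z-\lambda)\,\partial_zu .$$
Then $G$ is entire, and $G(z)=O_jG(z+\tau_j)$ for $j=1,2$, with orthogonal matrices $O_j$. Hence $G$ is bounded, and so constant. Solving this ordinary differential equation for $\partial_zu$ gives the claim. ∎

In this case the search for a formula reduces to a linear system of bounded size. The reason is that reflections preserve the size of a frequency. With different conductivities, a frequency can be multiplied as it passes from one component to another. The rest of the paper uses this to compute.

## 3. Methodology

### 3.1. Closed forms

A real-analytic function on a disc is *differentially algebraic* if it and all its partial derivatives generate an $\mathbb R$-algebra of finite transcendence degree.

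This class contains the algebraic functions and the analytic solutions of algebraic ordinary differential equations. It is closed under differentiation. By the chain rule, it is also closed under arithmetic and composition. Consequently, a formula built from FEX operators, quotients, roots, logarithms, absolute values, or Bessel, error and elliptic functions is differentially algebraic on some disc.

We call a function *hypertranscendental* if it is differentially algebraic on no disc. Such a function has no closed form over any of these libraries, even locally.

### 3.2. Machines as graphs on frequencies

Let $\Phi$ be a partial computable function from $\mathbb N$ to $\{0,1\}$. By [12], it is computed by a register machine with an accepting and a rejecting halting state. The machine starts with $n$ in its first register and $0$ in the others.

Assign distinct primes to the states, the registers and a clock. The first register gets $2$, the clock gets $p_0$, the initial state gets $q_0$, and the accepting state gets $q_1$. Let $S$ be the set of these primes. An *$S$-unit* is a nonzero integer all of whose prime factors lie in $S$.

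Translate each instruction into *rules* $\rho=(b,a,\chi)$ as follows.

- "In state $q$, increment register $p$ and go to $q'$" gives $(q,\ q'pp_0,\ 1)$.
- "In state $q$, if register $p$ is nonzero, decrement it and go to $q'$; otherwise go to $q''$" gives $(qp,\ q'p_0,\ 1)$ and $(q,\ q''p_0,\ \chi_p)$. Here $\chi_p(k)=1$ if $p\nmid k$, and $\chi_p(k)=0$ otherwise.

Let $\mathcal G$ be the undirected graph on the positive integers with an edge $\{bk,ak\}$ for each rule and each $k\geq1$ with $\chi(k)=1$. Put
$$N=q_02^n,\qquad \Lambda=\text{the connected component of }N\text{ in }\mathcal G .$$

**Lemma 3.1.** *The set $\Lambda$ consists of $S$-units. If the machine does not halt on $n$, then $\Lambda$ is infinite. If it halts after $t$ steps, then $t<|\Lambda|<\infty$. In that case $\Lambda$ contains one multiple of $q_1$ if $\Phi(n)=1$, and none if $\Phi(n)=0$.*

*Proof.* Crossing an edge in either direction changes only exponents of primes in $S$, and it preserves the sum of the exponents of the state primes. So the exponents of each element of $\Lambda$ describe one state, the register contents, and a clock value. On such elements, $bk\mapsto ak$ performs one step of the machine and advances the clock by one.

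Each element has at most one successor, so two elements are connected exactly when their forward orbits meet. A non-halting orbit is infinite because the clock increases.

Suppose the orbit of $N$ ends at $H$, with clock value $t$. Then every element of $\Lambda$ reaches $H$ in at most $t$ steps, and $H$ is the only halting configuration in $\Lambda$. Each vertex has finitely many predecessors, so $\Lambda$ is finite. ∎

### 3.3. The support of a minimizer

**Lemma 3.2.** *Let $Q$ be a bounded coercive symmetric form on a real weighted $\ell^2$ space with coordinate vectors $e_v$. Suppose $Q(e_v,e_{v'})\le0$ for $v\ne v'$, and join $v$ to $v'$ when this entry is negative. If $\gamma>0$, the minimizer of $Q(c,c)-2\gamma c_{v_0}$ is positive on the connected component of $v_0$ and zero elsewhere.*

*Proof.* Replace $c$ by $|c|$ on the component and by $0$ elsewhere. This does not increase the functional, so by uniqueness it does not change the minimizer.

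Suppose $c_v=0$ at a vertex of the component. In the equation $Q(c,e_v)=\gamma\mathbf 1_{v=v_0}$, the left side is then a sum of nonpositive terms. Hence $v\ne v_0$, and $c$ vanishes at every neighbor of $v$. Repeating this along a path to $v_0$ gives a contradiction. ∎

### 3.4. Counting the modes of a closed form

We use the following case of [18, Theorem 1.1]. Consider solutions of $x_1+\dots+x_j=1$ in quotients of $S$-units such that no nonempty subsum on the left vanishes. Their number is at most $\exp\big((6j)^{3j}(j|S|+1)\big)$.

Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 3.3.** *There is a computable nondecreasing function $\Theta$ with the following property. Let $\psi$ be real-analytic on $\mathbb T$, with Fourier support $\Sigma$ consisting of $S$-units. Suppose $P(\psi,\psi',\dots,\psi^{(r)})=0$ on an interval, where $P$ is a nonzero polynomial of degree $D$ with constant coefficients. Then $|\Sigma|\le\Theta(|S|,r,D)$.*

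*Proof.* Necessarily $D\geq1$, and by analyticity the equation holds on all of $\mathbb T$.

Call a vanishing sum of $S$-units *minimal* if no proper nonempty subsum vanishes. Let $\mathcal R$ consist of $1$ and all ratios of two terms in a minimal sum with at most $2D$ terms. Dividing such a sum by the negative of one term and applying [18] gives a computable bound on $|\mathcal R|$.

Call $(n_1,\dots,n_D)\in\Sigma^D$ *separated* if $n_i/n_j\notin\mathcal R$ for $i\ne j$. For a separated tuple, suppose that
$$n_1+\dots+n_D-m_1-\dots-m_e=0,\qquad 0\le e\le D,\quad m_j\in\Sigma .$$
Split this sum into minimal sums. Each contains at most one $n_i$, and one that contains an $n_i$ must also contain some $-m_j$. Therefore $e=D$, and the $m_j$ are a permutation of the $n_i$.

It follows that the Fourier coefficient of $P(\psi,\dots,\psi^{(r)})$ at $n_1+\dots+n_D$ equals
$$\widetilde P(n_1,\dots,n_D)\prod_i\hat\psi(n_i).$$
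Here $\widetilde P$ is obtained from the degree-$D$ part of $P$ by replacing each monomial $\prod_j\psi^{(\alpha_j)}$ with
$$\sum_{\sigma\in\mathfrak S_D}\prod_j(2\pi i\,n_{\sigma(j)})^{\alpha_j}.$$
Different monomials give different monomial symmetric polynomials, up to nonzero factors. Thus $\widetilde P\ne0$. It has degree at most $rD$ and vanishes on all separated tuples.

Take a subset of $\Sigma$ of finite size $M\geq 1$. Among its $D$-tuples, a fraction at most $D^2|\mathcal R|/M$ is not separated. By the Schwartz–Zippel lemma, a fraction at most $rD/M$ annihilates $\widetilde P$. Every tuple is of one of these two kinds, so $M\le D^2|\mathcal R|+rD$. ∎

**Lemma 3.4.** *Let $w(X,Y)$ be harmonic on a cylinder $\mathbb T\times(0,H)$. If it has infinitely many nonzero Fourier modes in $X$, and all its frequencies are $S$-units, then $w$ is hypertranscendental.*

*Proof.* A nonzero mode has a profile $\alpha e^{2\pi kY}+\alpha'e^{-2\pi kY}$, which vanishes for at most one $Y$. So every disc meets a line $Y=Y_0$ on which $w$ has infinite Fourier support. If $w$ were differentially algebraic on the disc, finitely many derivatives of $w(\cdot,Y_0)$ would be algebraically dependent over $\mathbb R$. This contradicts Lemma 3.3. ∎

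## 4. Universal Poisson Systems

### 4.1. Constant coefficients on a triangle

**Theorem 4.1.** *Let $\Phi$ be a partial computable function from $\mathbb N$ to $\{0,1\}$. There exist*

- *an integer $m$ and a prime $q_0$,*
- *pairwise distinct rational conductivities $A_1,\dots,A_m$ of determinant one,*
- *subspaces $V_1,V_2,V_3$ defined over $\mathbb Q$, with $V_1\cap V_2\cap V_3=\{0\}$,*
- *a vector $\beta\in\{0,1\}^m$,*

*such that for every $n\in\mathbb N$, problem (1.1) with $N=q_02^n$ has a unique weak solution $u$, and the following hold.*

1. *If $\Phi(n)$ is undefined, then $u_1$ is hypertranscendental.*
2. *If $\Phi(n)$ is defined, each $u_i$ is a finite linear combination of functions $e^{l}\cos l'$ with $l,l'$ affine. In particular, it is an FEX expression.*
3. *If $\Phi(n)=0$, then $u_2=0$. If $\Phi(n)=1$, every FEX expression for $u_2$ contains $\exp$.*

*Proof.* We first solve a nonlocal problem on cylinders. We then show that it is an instance of (1.1).

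**Step 1: the problem on cylinders.** For $\varphi$ on $\mathbb T$, put
$$(U_b\varphi)(X)=\frac1b\sum_{j=0}^{b-1}\varphi\Big(\frac{X+j}{b}\Big).$$
This operator sends $e^{2\pi ibkX}$ to $e^{2\pi ikX}$ and kills frequencies not divisible by $b$.

For a rule $\rho$ with $\chi=1$, let $\Pi_\rho$ be the identity. For a rule with $\chi=\chi_p$, let
$$(\Pi_\rho\varphi)(X)=\varphi(X)-\frac1p\sum_{j=0}^{p-1}\varphi\Big(X+\frac jp\Big).$$
In both cases $\Pi_\rho$ multiplies the frequency $k$ by $\chi(k)$.

Take functions $w_{\rm in}$, $w_{\rm out}$, and one $w_\rho$ for each rule $\rho=(b,a,\chi)$, all in $H^1(\mathbb T\times(0,1))$. Write $\varphi=w_{\rm in}(\cdot,1)$. Minimize the sum of their Dirichlet integrals subject to
$$
\begin{aligned}
&w_{\rm in}(X,0)=\cos2\pi NX,\\
&w_\rho(\cdot,0)=\Pi_\rho U_b\varphi, &&w_\rho(\cdot,1)=\Pi_\rho U_a\varphi,\\
&w_{\rm out}(\cdot,0)=U_{q_1}\varphi, &&w_{\rm out}(\cdot,1)=0 .
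\end{aligned}\tag{4.1}
$$
Every $\varphi\in H^{1/2}(\mathbb T)$ is admissible. Constants satisfying the homogeneous version of (4.1) must all vanish. The problem is therefore coercive and has a unique minimizer, which is harmonic on each cylinder.

**Step 2: the minimizer.** Put $\kappa_k=2\pi k$. The harmonic function with traces $\alpha\cos\kappa_kX$ at $Y=0$ and $\alpha'\cos\kappa_kX$ at $Y=1$ is
$$\frac{\alpha\sinh\kappa_k(1-Y)+\alpha'\sinh\kappa_kY}{\sinh\kappa_k}\,\cos\kappa_kX. \tag{4.2}$$
Twice its Dirichlet integral is
$$E_k(\alpha,\alpha')=\frac{\kappa_k}{\sinh\kappa_k}\big[(\alpha^2+\alpha'^2)\cosh\kappa_k-2\alpha\alpha'\big].$$

The mean and the sine part of $\varphi$ contribute separate nonnegative terms to the energy, so they vanish at the minimizer. For $\varphi=\sum_{k\ge1}c_k\cos\kappa_kX$, twice the total energy is
$$\sum_kE_k(\mathbf 1_{k=N},c_k)+\sum_\rho\ \sum_{\chi(k)=1}E_k(c_{bk},c_{ak})+\sum_kE_k(c_{q_1k},0).$$

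The quadratic part is bounded and coercive for the norm $(\sum kc_k^2)^{1/2}$. Its off-diagonal entries are negative on the edges of $\mathcal G$ and zero elsewhere. The linear part is $-2\kappa_Nc_N/\sinh\kappa_N$. Lemma 3.2 gives
$$c_k>0\quad(k\in\Lambda),\qquad c_k=0\quad(k\notin\Lambda).$$
By (4.2), for each $0<Y<1$,
$$\text{the Fourier support of }w_{\rm in}(\cdot,Y)\text{ is }\Lambda\cup(-\Lambda). \tag{4.3}$$

**Step 3: folding onto one triangle.** Let $K$ be a common multiple of $q_1$, of all $a$ and $b$ in the rules, and of $pa$ and $pb$ for the rules with $\chi=\chi_p$. Starting at $X=0$, divide the boundary circles into equal edges, in the following numbers.

| cylinder | bottom | top |
|---|---|---|
| in | $1$ | $K$ |
| $\rho=(b,a,\chi)$ | $K/b$ | $K/a$ |
| out | $K/q_1$ | $1$ |

View each cylinder as the unit square with its vertical sides identified. Triangulate it by joining every bottom edge to $(1,1)$ and every top edge to $(0,0)$. Choose a rational interior point $\mathbf c$ in each triangle. Cut the triangle into six small triangles $(\mathbf v,\mathbf m,\mathbf c)$, where $\mathbf v$ is a vertex and $\mathbf m$ is the midpoint of an edge at $\mathbf v$.

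Number the small triangles $1,\dots,m$, with number 1 in the input cylinder and number 2 in the output cylinder. Map $T$ affinely onto the $i$-th small triangle, sending $(0,0),(1,0),(0,1)$ to $\mathbf v,\mathbf m,\mathbf c$. Let $J_i$ be the linear part of this map, and let $u_i$ be the pullback of the corresponding $w$. The total Dirichlet integral becomes
$$\sum_i\int_TA_i\nabla u_i\cdot\nabla u_i,\qquad A_i=|\det J_i|\,J_i^{-1}J_i^{-\mathsf T}.$$
Each $A_i$ is rational and has determinant one.

The matrix $A_i$ determines the complex number $(\mathbf c-\mathbf v)/(\mathbf m-\mathbf v)$ up to conjugation. As a function of $\mathbf c$, this number equals $0$ only at $\mathbf v$ and equals $1$ only at $\mathbf m$. Different large triangles have independent points $\mathbf c$. So each equality $A_i=A_j$ with $i\neq j$ is a proper algebraic condition on these points, and a generic rational choice avoids all of them.

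We now translate the constraints. Two adjacent small triangles parametrize their common side by the same $\Gamma_s$, in the same way. Membership in $H^1$ on each cylinder thus amounts to $u_i\in H^1(T)$ together with equations $u_i=u_j$ on sides of $T$.

Every half-edge of a boundary circle is the image of $\Gamma_1$. On the bottom of cylinder $\rho$, it is parametrized by
$$X=\frac bK\Big(l\pm\frac x2\Big),\qquad 0\le x\le1,\quad l\in\mathbb Z .$$
By the choice of $K$, the value $(\Pi_\rho U_b\varphi)(X)$ is a rational linear combination of the numbers
$$\varphi\Big(\frac{l'\pm x/2}{K}\Big),\qquad l'\in\mathbb Z,$$
with coefficients independent of $x$. Each of these numbers is $u_j(x,0)$ for a small triangle $j$ at the top of the input cylinder, **at the same value of $x$**. The constraint on this half-edge is therefore a constant rational linear equation for the vector $u(x,0)$.

The same reasoning applies to the top of cylinder $\rho$ and to the output cylinder. The first condition in (4.1) reads $u_i(x,0)=\cos(N\pi x)$ for two indices $i$, which occur in no other equation on $\Gamma_1$.

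Let $\beta$ be the indicator vector of these two indices. Let $V_s$ be the solution space of the homogeneous equations on $\Gamma_s$. The minimization problem of Step 1 is then exactly the weak form of (1.1). A vector in $V_1\cap V_2\cap V_3$ corresponds to constants satisfying the homogeneous version of (4.1), so it is zero. None of $A_i$, $V_s$, $\beta$ depends on $n$.

**Step 4: conclusion.** If $\Phi(n)$ is undefined, assertion 1 follows from (4.3) and Lemmas 3.1 and 3.4. If $\Phi(n)$ is defined, then $\Lambda$ is finite and every $w$ is a finite sum of functions (4.2). This gives assertion 2.

By Lemma 3.1, $w_{\rm out}=0$ when $\Phi(n)=0$. When $\Phi(n)=1$,
$$w_{\rm out}=c\,\cos(\kappa_kX)\sinh\kappa_k(1-Y)$$
for some $c>0$ and $k\geq1$. An FEX expression for $u_2$ agrees with the pullback of this function on all of $\mathbb R^2$, by analyticity, and so grows exponentially. An expression without $\exp$ grows at most polynomially. This proves assertion 3. ∎

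### 4.2. A scalar equation

The formulation in [1] has one unknown and an operator of arbitrary order. To reach that setting, put
$$L_i=\nabla\cdot A_i\nabla,\qquad Q_i=\prod_{j\ne i}L_j ,$$
with the $A_i$ of Theorem 4.1. Consider the constant-coefficient elliptic problem for $v\in C^\infty(T)$:
$$L_1\cdots L_mv=0,\qquad (Q_iv)_i\in H^1(T)^m\text{ satisfies the boundary conditions in (1.1) weakly}. \tag{4.4}$$

**Corollary 4.2.** *For $N=q_02^n$, problem (4.4) has a solution, unique up to a fixed finite-dimensional space of polynomials. Every solution is an FEX expression if $\Phi(n)$ is defined, and is hypertranscendental otherwise.*

*Proof.* Problem (4.4) says that $(Q_iv)_i$ is the solution $u$ of (1.1). Let $\mu_i$ be the root of the symbol $L_i(1,\mu)$ in the upper half-plane. These roots are distinct, because the $A_i$ are distinct and have determinant one.

Write $u_i=\operatorname{Re}F_i(x+\mu_iy)$ with $F_i$ holomorphic, and solve
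$$Q_i(1,\mu_i)\,G_i^{(2m-2)}=F_i .$$
Since $Q_i(1,\mu_j)=0$ exactly when $j\ne i$, the function $v=\sum_i\operatorname{Re}G_i(x+\mu_iy)$ solves (4.4).

The homogeneous symbols $Q_i$ have no common zero in $\mathbb C^2\setminus\{0\}$. Their ideal therefore contains all forms of some degree. So two solutions differ by a polynomial of bounded degree.

If $\Phi(n)$ is defined, the $F_i$ and $G_i$ can be taken to be finite sums of exponentials. Otherwise $u_1=Q_1v$ is hypertranscendental, and hence so is $v$. ∎

### 4.3. Robin conditions on a smooth domain

Corners and mixed conditions can be removed at the price of variable coefficients. In the next theorem the components interact only through a boundary term of order zero. A *Nash function* is a real-analytic semialgebraic function. On a circle, $\theta\in\mathbb T$ denotes normalized arclength.

**Theorem 4.3.** *Let $\Phi$ be as in Theorem 4.1. There exist*

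- *a prime $q_0$ and a bounded planar domain $\Omega$ whose boundary consists of disjoint circles $\Gamma_1,\dots,\Gamma_h$,*
- *symmetric positive definite Nash matrix fields $A_1,\dots,A_m$ on $\overline\Omega$,*
- *constant symmetric positive definite matrices $B_j$ and constant vectors $\beta_j$,*

*with the following property. For $N=q_02^n$, consider the unique solution of*
$$\nabla\cdot(A_i\nabla u_i)=0\ \text{ in }\Omega,\qquad \partial_Au+B_ju=\cos(2\pi N\theta)\,\beta_j\ \text{ on }\Gamma_j .$$
*All its components are algebraic functions if $\Phi(n)$ is defined. Otherwise some component is hypertranscendental.*

*Proof.* We replace the folding of Theorem 4.1 by branched coverings.

**Step 1: hubs and links.** Introduce a *hub* $0$, and two further hubs $\rho',\rho''$ for each rule $\rho=(b,a,\chi)$. The *allowed* frequencies are all positive integers at $0$, the positive multiples of $b$ at $\rho'$, and the positive multiples of $a$ at $\rho''$.

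A *link* $(v,d;v',d';\xi)$ will couple frequency $dk$ at hub $v$ to frequency $d'k$ at hub $v'$ whenever $\xi(k)=1$. Each rule has three links:
$$(0,1;\rho',1;\mathbf 1_{b\mid k}),\qquad(\rho',b;\rho'',a;\chi),\qquad(\rho'',1;0,1;\mathbf 1_{a\mid k}).$$
In every link, the allowed frequencies at $v$ are multiples of $d$ and those at $v'$ are multiples of $d'$. When $\xi(k)=1$, both coupled frequencies are allowed. Each $\xi$ is a finite sum
$$\xi(k)=\sum_\tau\gamma_\tau e^{2\pi ik\tau},\qquad \gamma_\tau\in\mathbb R,\quad\tau\in\mathbb Q/\mathbb Z .$$

Let $h$ be a common multiple of all the numbers $d+d'$. Let $\Omega$ be any bounded domain whose boundary consists of $h$ disjoint circles, oriented with $\Omega$ on the right. There will be one component $u_i$ for each triple consisting of a link, a shift $\tau$ in the sum above, and a subset $J\subset\{1,\dots,h\}$ of size $hd'/(d+d')$.

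**Step 2: the conductivity of a component.** Fix distinct points $z_1=\infty,z_2,\dots,z_h$ on the sphere. Since $d|J|=d'(h-|J|)$, there is a rational function $f$ whose zeros have order $d$ and lie at the $z_j$ with $j\in J$, and whose poles have order $d'$ and lie at the remaining $z_j$.

Fix $\varepsilon$ so small that, for all components, $\mathcal D=\{\varepsilon\le|f|\le1/\varepsilon\}$ is the sphere with $h$ disjoint discs removed. We claim that there is a Nash diffeomorphism $\Psi:\overline\Omega\to\mathcal D$ with
$$f\circ\Psi=\varepsilon e^{2\pi id\theta}\ \text{ on }\Gamma_j\ (j\in J),\qquad f\circ\Psi=\varepsilon^{-1}e^{2\pi i(\tau-d'\theta)}\ \text{ on }\Gamma_j\ (j\notin J).$$

On the $j$-th boundary curve of $\mathcal D$, the map $f$ covers a circle with degree $d$ or $-d'$. So these equations can be solved by orientation-preserving Nash diffeomorphisms between the boundary curves. They extend to a smooth diffeomorphism $\Psi_1:\overline\Omega\to\mathcal D$.

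Efroymson's extension theorem [19, §8.9] states that a Nash function defined near the zero set of a polynomial agrees on that set with a global Nash function. After extending the boundary maps radially, it gives a Nash map $\Psi_0$ on $\mathbb R^2$ with the same boundary values.

Let $\eta$ be the product of the equations of the circles. Then $\Psi_1=\Psi_0+\eta\,\Xi$ with $\Xi$ smooth on $\overline\Omega$. Replace $\Xi$ by a polynomial map that is close to it in $C^1$. The result is still a diffeomorphism onto $\mathcal D$, which proves the claim.

Set $A_i=|\det D\Psi|\,D\Psi^{-1}D\Psi^{-\mathsf T}$, and write
$$f\circ\Psi=\varepsilon e^{2\pi(Y+iX)},\qquad(X,Y)\in\mathbb T\times[0,H],\qquad e^{2\pi H}=\varepsilon^{-2}.$$
On the circles with $j\in J$ we have $Y=0$ and $X=d\theta$. On the others we have $Y=H$ and $X=\tau-d'\theta$.

If $w$ is harmonic on this cylinder, then $w(X,Y)$ solves $\nabla\cdot A_i\nabla u_i=0$. By conformal invariance, its flux per unit of $\theta$ is $d\,\partial_\nu w$ on the first group of circles and $d'\partial_\nu w$ on the second.

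Let $R_i$ send $\psi\in L^2(\partial\Omega,\mathrm d\theta)$ to the trace of the solution with
$$|\Gamma_j|\,\nu\cdot A_i\nabla u_i+u_i=\psi\quad\text{on each }\Gamma_j .$$
This operator is bounded, self-adjoint and nonnegative. Suppose $\psi$ equals $\cos(\kappa_kX+\vartheta)$ times $\alpha$ on the first group of circles and times $\alpha'$ on the second. Then $R_i\psi$ has the same form, with amplitudes $W_k(\alpha,\alpha')^{\mathsf T}$, where
$$W_k=\left[I+\frac{\kappa_k}{\sinh\kappa_kH}\begin{pmatrix}d&0\\0&d'\end{pmatrix}\begin{pmatrix}\cosh\kappa_kH&-1\\-1&\cosh\kappa_kH\end{pmatrix}\right]^{-1}.$$
The matrix $W_k$ has positive entries and depends only on $k$ and the link.

**Step 3: the coupling.** Define a matrix $C$, constant on each circle, with rows indexed by components and columns by hubs. For the component $i$ belonging to $(v,d;v',d';\xi)$, $\tau$ and $J$, put
$$C_{iv}=1\ \text{ on }\Gamma_j\ (j\in J),\qquad C_{iv'}=-\gamma_\tau\ \text{ on }\Gamma_j\ (j\notin J).$$
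All other entries are zero.

Let $e_{v,k}$ be the hub-indexed vector equal to $\cos2\pi k\theta$ in slot $v$ on every circle, and zero in the other slots. Impose
$$|\Gamma_j|\,\partial_Au+(I+CC^{\mathsf T})u=Ce_{0,N}\quad\text{on }\Gamma_j .$$
This has the form stated in the theorem and is coercive. Put $\varphi=e_{0,N}-C^{\mathsf T}u$ and $R=\operatorname{diag}(R_i)$. Then $u|_{\partial\Omega}=RC\varphi$, and so
$$M\varphi=e_{0,N},\qquad M=I+C^{\mathsf T}RC\ \ge I .$$

Apply the part of $C^{\mathsf T}RC$ belonging to one link to $e_{v,dk}$. Every circle lies in the same number of sets $J$, and
$$\sum_\tau\gamma_\tau\cos\kappa_k(t-\tau)=\xi(k)\cos\kappa_kt .$$
By Step 2, the result is a multiple of $e_{v,dk}$ minus a positive multiple of $\xi(k)\,e_{v',d'k}$.

For $e_{v',d'k}$, the datum of component $i$ is $-\gamma_\tau\cos\kappa_k(X-\tau)$ on the second group of circles and zero on the first. The same computation gives a multiple of $e_{v',d'k}$ minus a positive multiple of $\xi(k)\,e_{v,dk}$.

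The closed span of the allowed $e_{v,k}$ is therefore invariant under $M$, and Lemma 3.2 applies on it. The graph of $M$ consists of the paths
$$(0,bk)\ -\ (\rho',bk)\ -\ (\rho'',ak)\ -\ (0,ak),$$
with the middle edge omitted when $\chi(k)=0$. The support of $\varphi$ is the component of $(0,N)$. It meets hub $0$ in $\Lambda$, has only $S$-unit frequencies, and is finite exactly when $\Lambda$ is finite.

**Step 4: conclusion.** Each $u_i$ equals $w_i(X,Y)$, where $w_i$ is harmonic and has only $S$-unit frequencies. If $\Lambda$ is finite, then $u_i$ is the real part of a Laurent polynomial in $f\circ\Psi$, and so is algebraic.

If $\Lambda$ is infinite, take a component belonging to a link with $v=0$. Since $W_k$ is invertible, $w_i$ has a nonzero mode at every $k\in\Lambda$. By Lemma 3.4, $w_i$ is hypertranscendental. Away from the finitely many branch points, $(x,y)$ is locally an algebraic function of $e^{2\pi Y}\cos2\pi X$ and $e^{2\pi Y}\sin2\pi X$. Hence $u_i$ is hypertranscendental too. ∎

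## 5. Results on Operator Prediction

We now return to the prediction task of [1]. Throughout this section $N=q_02^n$. If $n$ has $\ell$ binary digits, the datum $\cos(N\pi x)$ can be written with $O(\ell)$ symbols by repeated squaring.

**Theorem 5.1.** *There is a fixed coercive system (1.1) with rational coefficients for which the following hold.*

1. *No algorithm decides, given $n$, whether $u$ is an FEX expression. The same is true for every larger class of closed forms whose members are differentially algebraic on some disc.*
2. *Over those $n$ for which $u$ is an FEX expression, the least size of an expression for $u_1$ is bounded by no computable function of $n$.*

*There is a second such system whose solution is an FEX expression for every $n$, and for which the following holds.*

3. *For all large $\ell$, no Boolean circuit with at most $2^{\ell/4}$ gates of fan-in two, given the binary digits of $n$, correctly predicts whether $u_2$ needs $\exp$ for more than a fraction $\frac12+2^{-\ell/4}$ of the integers $n\in[2^\ell,2^{\ell+1})$.*

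*Proof.* For the first system, apply Theorem 4.1 to a function $\Phi$ whose domain is the halting set. Assertion 1 follows at once.

For assertion 2, suppose the machine halts after $t$ steps and $u_1$ has an expression of size $s$. Restrict $u_1$ to a segment $Y=Y_0$ inside its small triangle. On this segment, $x$ and $y$ are affine functions of $X$. Call the restriction $\psi(X)$.

Introduce one variable for each of the following: $X$, the four coefficients of these affine functions, the value of each node including the constants, and the companion cosine or sine of each trigonometric node. The derivative of every variable is an integer polynomial in these variables. It can be computed from the tree without knowing the values of its constants.

If there are $r$ variables, then $\psi,\psi',\dots,\psi^{(r)}$ are $r+1$ polynomials in $r$ variables. They satisfy a nonzero polynomial relation over $\mathbb Q$, which can be found by search. Up to the values of the constants, there are finitely many trees of size at most $s$. So the order and degree of this relation are bounded by a computable function of $s$.

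By (4.3) and Lemmas 3.1 and 3.3,
$$t<|\Lambda|\le\Theta'(s)$$
for a computable nondecreasing function $\Theta'$. A computable bound on $s$ would thus bound the running time of every halting computation. This would decide the halting set.

For assertion 3, choose a Boolean function on $[2^\ell,2^{\ell+1})$ uniformly at random. By Hoeffding's inequality, a fixed circuit agrees with it on more than the stated fraction with probability at most $\exp(-2^{\ell/2+1})$. There are only $\exp(O(\ell2^{\ell/4}))$ circuits of the stated size. For large $\ell$, some function therefore defeats all of them.

Let $\Phi$ be the lexicographically first such function on each interval where one exists, and let it be $0$ elsewhere. Exhaustive search shows that $\Phi$ is total and computable. Now apply Theorem 4.1. ∎

Assertion 2 means that no computable tree size, even one chosen after seeing the data, makes FEX complete for exact solutions of this one system. Assertion 3 permits a different predictor for every input length, however it was trained. It therefore applies to any finite-precision model that can be evaluated within the stated number of gates.

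These statements concern specially constructed systems and input families. They are consistent with the good accuracy reported in [1] for scalar equations with randomly generated solutions.

## 6. Conclusions

For linear elliptic systems in the plane, the relation between the formula for the data and the formula for the solution can encode an arbitrary computation. Linearity, constant coefficients, symmetry and coercivity together do not prevent this. Enlarging the operator library by differentially algebraic special functions does not help. A general theory of exact operator prediction must therefore restrict the equation further, and Theorem 2.1 shows that one conductivity is a sufficient restriction for (1.1).

Our constructions use many components, or a scalar equation of high order. We do not know whether two distinct conductivities suffice. Nor do we settle whether closed-form solvability is decidable for a single second-order elliptic equation with variable coefficients.
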